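# Three Messages per User Attain the Centralized Competitive Ratio for Transmission Time on an Energy Harvesting Gaussian Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online minimization of transmission time is studied for a $K$-user Gaussian multiple access channel (GMAC) in which each user observes only its own, arbitrary, energy arrivals. A central controller that sees every arrival as it happens has optimal competitive ratio $2$. We ask how often the users must talk to each other to do as well. Algorithms are deterministic, batteries are unlimited, packet sizes are public, and control messages are instantaneous broadcasts of unrestricted length. If the destination decodes jointly across time, three messages per user give ratio exactly $2$, for every $K$. One message per user gives ratio $3$, but cannot give $2.05$ for $K\ge1500$ equal packets. With $N\le K-2$ messages in total, the optimal ratio for equal packets is exactly $K-N+1$.

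## I. Introduction

Consider $K$ energy harvesting users that each have a packet for a common destination. The rate that one user can afford depends on the powers of the others, and hence on energy arrivals that it does not see. Each user is therefore uncertain both about the future and about the present state of the other users.

For this reason, Vaze [1] treats the two-user GMAC without coordination, arguing that coordination would need a large real-time exchange of information. Each user in [1] adopts the rate $\frac12\log(1+2P)$, which is safe whatever the other does. The resulting lazy algorithm is $2$-competitive against an offline algorithm confined to the same rate function. In this paper, we compare with the unrestricted offline optimum, and ask how many exchanges coordination actually needs.

In prior work, optimal offline algorithms were found for a single link [2] and for the two-user GMAC [3]. Online algorithms for a single link are studied in [1], [4], [5], and the ratio $2$ is shown to be optimal in [4]. The closest multiuser result is the $(2+\delta)$-competitive algorithm of Vaze and Pillai [6] for acyclic networks, including layered networks with multiple access constraints. It assumes that all arrivals are known causally at a central location. For static or fading channels with only local knowledge, safe rate choices are given in [7], and a loss of a factor $K$ is shown in [8]. Our way of counting messages follows distributed threshold monitoring [9], where the cost of the protocols grows with the accuracy required. We know of no earlier bounds relating the number of messages to the competitive ratio for transmission time.

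**Definition 1.** Let $T_A$ and $T_O$ be the times by which an online algorithm $A$ and the optimal centralized offline algorithm deliver all packets. Then $A$ is *$\rho$-competitive* if $T_A\le\rho T_O$ for every input with $T_O<\infty$.

In the model of Section II, we prove the following.

- With three messages per user and joint decoding across time, an *eager* algorithm is $2$-competitive for all $K$ and all packet sizes. For equal packets, even a central controller cannot do better.
- With $N\le K-2$ messages in total, ratio $K-N+1$ is achievable, and it is optimal for equal packets. In that case each message lowers the optimal ratio by exactly one, and the number of messages needed for ratio $2$ lies between $K-1$ and $3K$.
- One message per user gives ratio $3$. For $K\ge1500$ equal packets, it cannot give ratio $2.05$.
- Two messages per user give ratio $36/17<2.12$ with joint decoding across time. Without such decoding, $m$ messages per user give ratio $2+1/(2^m-1)$.

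We do not settle whether two messages per user can give exactly $2$.

## II. System Model

User $i$ has $B_i>0$ nats at time $0$. The energy it harvests in $[0,t]$ is $E_i(t)$, a nondecreasing right-continuous step function with finitely many jumps in bounded intervals. Its power must satisfy the energy neutrality constraint $\int_0^tP_i\le E_i(t)$. For a set $S$ of users we write $B_S=\sum_{i\in S}B_i$, and similarly for other quantities. The noise has unit variance.

The transmission time is the least $T$ such that
$$\int_0^T\ln\bigl(1+P_S(t)\bigr)\,dt\ge B_S\qquad\text{for all }S. \tag{1}$$
This is the usual capacity condition for a GMAC with time-varying powers known to the destination [3], [11]. Each user scales the symbols of one codeword by its current amplitude, and the destination decodes jointly across time.

As in [1], one may also require the users to choose rates $R_i(t)$ with $R_S(t)\le\ln(1+P_S(t))$ for all $S$ and $t$. We call such algorithms *rate-explicit*. They satisfy (1) when they finish, so our lower bounds apply to them.

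All users know $K$, the packet sizes and the time. They receive no feedback from the data channel, but may broadcast messages on a separate control channel. A message is instantaneous and error-free, costs no energy, and reveals its sender. The *transcript* is the list of messages so far, with their times and senders.

Algorithms are deterministic. Given the transcript, a user's own arrivals causally determine its power, and the time (possibly infinite) and content of its next message. The earliest proposed message is sent, with ties broken by user index, and then all users reconsider. Several messages may follow one another at the same instant.

Let
$$\varphi_T(b)=T\bigl(e^{b/T}-1\bigr)$$
be the energy needed to send $b$ nats in time $T$. For $b>0$, it decreases from $\infty$ to $b$ as $T$ grows. Call an energy vector $e$ *$T$-sufficient* if $e_S\ge\varphi_T(B_S)$ for all $S$, and define
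$$T^\star=\min\{T>0:\ E(T)\text{ is }T\text{-sufficient}\}.$$
Jensen's inequality applied to (1) gives
$$T^\star\le T_O. \tag{2}$$
A central controller can thus wait until $T^\star$ and spend $E(T^\star)$ evenly over $[T^\star,2T^\star]$. This is the idea used in [6]. The difficulty here is that no user can see when $T^\star$ occurs.

## III. Lower Bounds on the Competitive Ratio

In this section the packets are equal, and by scaling we take $B_i=1$. Every input gives each user energy $1$ at time $0$, followed by finitely many further arrivals. We call this further energy the user's *surplus*. A *$w$-arrival* at time $t$ is an arrival of energy $w/(2t)$. Asymptotic notation refers to $t\to\infty$ with $K$ fixed.

**Lemma 1.** *Let $A$ have a finite competitive ratio. If the users in $S$ harvest total surplus $W$ by time $b$ and spend total energy $x$ during $[a,b]$, then*
$$x^2\le2W(b-a+x).$$
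*In particular, a user spends nothing before it has a surplus. If $W\le w/(2t)$ and $b-a\le\lambda t+O(1)$ for fixed $w,\lambda$, then*
$$x^2\le w\lambda+o(1). \tag{3}$$

*Proof.* Replace all arrivals after $b$ by one arrival of size $\eta>0$ at each user. By causality, $x$ is unchanged. Since $\varphi_T(|S'|)\to|S'|$ for every set $S'$, the offline algorithm finishes on this input, so $A$ must finish too. With $\psi(z)=z-\ln(1+z)$, condition (1) and energy neutrality give
$$\int_0^\infty\psi(P_S)\le W+K\eta .$$
The function $\psi$ is nonnegative and convex, and $\psi(z)=\int_0^z\frac{y\,dy}{1+y}\ge\frac{z^2}{2(1+z)}$. By Jensen's inequality on $[a,b]$, the integral is at least $x^2/(2(b-a+x))$. Now let $\eta\to0$. For (3), use $x\le K+W$. ∎

**Lemma 2.** *Suppose that each user $i$ has surplus at least $w_i/(2t)$ by time $t$, where either*

*(i) one $w_i$ equals $1$ and the others equal $K+1$, or*

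*(ii) for some $p\le K$, $p$ of the $w_i$ equal $p$ and the others equal $2K$.*

*Then $T_O\le t+O(1)$.*

*Proof.* In both cases $w_S\ge|S|^2$ for all $S$. For (i), use $1+(s-1)(K+1)\ge s^2$ for $1\le s\le K$. For (ii), a set with $a$ users of the first kind and $b$ of the second has $w_S=ap+2Kb\ge(a+b)^2$.

Put $e_i=1+w_i/(2t)\le1+K/t$ and $T=t(1+K/t)^2$. Let user $i$ transmit with power $e_i/T$ on $[0,T]$. It spends at most $1$ before time $t$, so this is feasible. Moreover,
$$T\ln\Bigl(1+\frac{e_S}T\Bigr)\ge e_S-\frac{e_S^2}{2T}\ge|S|+\frac{w_S-|S|^2}{2t}\ge|S|. \qquad∎$$

Since $\ln(1+P)\le P$, every user must spend energy at least $1$ before the transmission ends. Give every user a $K$-arrival at time $t$. By Lemma 2(ii), a $\rho$-competitive algorithm spends at least $K$ during $[t,\rho t+O(1)]$, and (3) gives $\rho\ge2$. This recovers the known bound, whatever the number of messages.

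**Theorem 1.** *Let the packets be equal. If $A$ is $\rho$-competitive and sends at most $N\le K-1$ messages in total, then $\rho\ge K-N+1$.*

*Proof.* Call $q$ *reachable* if there are an input and a time $r$ such that there are no arrivals after $r$, at least $q$ messages are sent by $r$, and at least $K-q$ users have no surplus. The value $0$ is reachable, and no value above $N$ is. Take the largest reachable $q$, with its input and time $r$. Let $V$ be a set of $n=K-q$ users without surplus.

Fix a large $t>r$. At time $t$, give each user outside $V$ a $(K+1)$-arrival. Give each $i\in V$ a $w_i$-arrival, with $w_i\in\{0,1,K+1\}$.

No choice of the $w_i$ produces a message after $r$. Otherwise, let $i$ send the first such message, and reset $w_j=0$ for all $j\in V\setminus\{i\}$. Either another message now comes first, or $i$ sees the same history and still speaks. In both cases $q+1$ is reachable, a contradiction.

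Hence the power of $i\in V$ depends only on $w_i$. If $w_i=1$ and all other values are $K+1$, Lemma 2(i) forces user $i$ to spend at least $1$ during $[t,\rho t+O(1)]$. It does the same when $w_j=1$ for all $j\in V$. For that input, (3) with $S=V$ gives
$$n^2\le n(\rho-1)+o(1).$$
Thus $\rho\ge n+1\ge K-N+1$. ∎

**Theorem 2.** *Let the packets be equal and $K\ge1500$. No algorithm in which each user sends at most one message is $2.05$-competitive.*

*Proof.* Suppose that one exists. Put $\rho=2.05$ and $\gamma=1.07$. For large $t$, let $t_j=\gamma^{j-1}t$, $j=1,2,3$.

*Construction.* We build the input and the transcript together, in at most two stages. In stage $j$, each user that has not yet spoken has three candidate inputs, namely a single $w$-arrival at $t_j$ with $w\in\{0,1,K+1\}$. The first two candidates are *low* and the third is *high*.

Among all pairs of a silent user and a candidate, take one that would speak first given the current transcript. Assign that candidate to that user, and append its message. By this choice, the transcript so far is correct for every assignment of candidates to the remaining users.

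Stage 2 begins after the first low speaker. We stop when there are two low speakers, or $\lfloor K/2\rfloor$ speakers in all.

*Claim: in stage $j$, the next message always exists and is sent before $t_{j+1}$.* For $j=1$, this also justifies the change of candidates between stages. Before $t_2$, every stage 2 candidate agrees with the zero candidate, so it is consistent with the stage 1 transcript.

Suppose the claim fails. Then the $n>K/2$ silent users stay silent until $t_{j+1}$ under every assignment. Give one of them, $i$, the candidate $w=1$, and give the others the high candidate. All previous speakers of stage $j$ are high. If $j=2$, also give the stage 1 speakers a $(K+1)$-arrival at $t_2$, which they cannot report.

By Lemma 2(i), user $i$ spends at least $1$ during $[t_j,\rho t_j+O(1)]$. By (3), at most $\sqrt{\rho-\gamma}+o(1)<0.99$ of this is spent after $t_{j+1}$. So it spends more than $0.01$ during $[t_j,t_{j+1})$. It does the same when all $n$ silent users have $w=1$. For that input, (3) gives
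$$(n/100)^2\le0.07\,n+o(1),$$
which contradicts $n>750$. This proves the claim.

The construction therefore stops before $t_3$. Give the remaining users the zero candidate. Nobody transmits before $t$, and the interval $I=[t,\rho t_3+O(1)]$ has length less than $1.35\,t$ for large $t$.

*Case 1: there are two low speakers $i,j$.* At $t_3$, raise the surplus of each to exactly $1/(2t)$, and give every other user a $(K+1)$-arrival. If $j$ also received a $(K+1)$-arrival at $t_3$, Lemma 2(i) would give $T_O\le t_3+O(1)$. User $j$ cannot report this arrival, so $i$ must spend at least $1$ during $I$ even without it. The same holds for $j$. Now (3) with $S=\{i,j\}$ gives $4\le2\cdot1.35+o(1)$, a contradiction.

*Case 2: there are $\lfloor K/2\rfloor$ speakers.* Let $n=\lceil K/2\rceil$. At $t_3$, raise the surplus of each speaker to exactly $(K+1)/(2t)$, and give each of the other $n$ users an $(n+1)$-arrival.

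Fix a speaker $i$. If all the other speakers received a $2K$-arrival at $t_3$, Lemma 2(ii) with $p=n+1$ would give $T_O\le t_3+O(1)$. Neither $i$ nor the $n$ remaining users could detect these arrivals. Since $i$ was arbitrary, all $K$ users spend at least $1$ during $I$ without them. By (3),
$$K^2\le1.35\Bigl(\Bigl\lfloor\frac K2\Bigr\rfloor(K+1)+\frac{n(n+1)}{\gamma^2}\Bigr)+o(1)\le0.97\,(K+2)^2+o(1),$$
which is false for $K\ge1500$. ∎

*Discussion:* Neither proof limits the length of a message. Theorem 1 exploits users that never speak. Theorem 2 exploits reports that are out of date, since the others must allow for energy that a speaker may have received after its message.

## IV. Upper Bounds on the Competitive Ratio

Packet sizes are now arbitrary. All our algorithms begin with the following procedure, whose messages carry no content. It resembles the greedy peeling used to approximate densest subgraphs [10].

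**Roll Call:** Let $U$ be the set of users that have not yet called. User $i\in U$ calls as soon as
$$E_i(t)\ge\frac{B_i}{B_U}\,\varphi_t(B_U). \tag{4}$$
The set $U$ is updated after every call.

Number the users in calling order. Let $c_1\le\dots\le c_K$ be the call times, and put $b_i=B_i+\dots+B_K$.

**Lemma 3.** *The roll call ends at a time $c_K\le T^\star$, and*
$$E_i(c_i)\ge B_i\,e^{b_i/(2c_i)}. \tag{5}$$
*Moreover, $E(c_K)$ is $2c_K$-sufficient, so $T^\star\le2c_K$.*

*Proof.* At time $T^\star$, every nonempty $U$ has $E_U(T^\star)\ge\varphi_{T^\star}(B_U)$, so some member satisfies (4). Hence everyone has called by $T^\star$.

With $x=b_i/c_i$, condition (4) gives $E_i(c_i)\ge B_i(e^x-1)/x\ge B_ie^{x/2}$, which is (5).

Let $T=2c_K$. Since $\varphi_T'(b)=e^{b/T}$, (5) implies
$$E_i(c_K)\ge\varphi_T(b+B_i)-\varphi_T(b)\qquad\text{whenever }0\le b\le b_i-B_i .$$
Adding the members of a set $S$ in decreasing order of index, and telescoping, gives $E_S(c_K)\ge\varphi_T(B_S)$. ∎

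An unfinished roll call already matches Theorem 1.

**Theorem 3.** *For $0\le N\le K-2$, there is a rate-explicit $(K-N+1)$-competitive algorithm that uses at most $N$ messages, with at most one per user. In particular, one message per user gives ratio $3$.*

*Proof.* Stop the roll call after $N$ calls, and put $n=K-N\ge2$ and $c_0=0$. Caller $i\le N$ transmits during $[c_i,3c_i]$ with
$$R_i=\frac{B_i}{2c_i},\qquad P_i=R_i\,e^{b_i/(2c_i)} .$$
By (5), it has the energy to do so.

Each other user $j$ waits for the first time $s_j\ge c_N$ with $E_j(s_j)\ge\varphi_{s_j}(B_j)$, so $s_j\le T^\star$. During $[s_j,(n+1)s_j]$ it follows the safe rate rule of [1], [7] for $n$ users:
$$R_j=\frac{B_j}{ns_j},\qquad P_j=\frac{e^{nR_j}-1}{n}.$$
This uses energy $\varphi_{s_j}(B_j)$.

Fix an instant, giving idle users rate and power zero. If $S$ contains no caller, then $1+P_S$ is the average of the numbers $e^{nR_j}$, $j\in S$, and $n-|S|$ ones. Hence $1+P_S\ge e^{R_S}$.

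Now add callers to $S$ in decreasing order of index. Every user $j>i$ has rate at most $B_j/(2c_i)$. So when an active caller $i$ is added,
$$P_i\ge R_i\,e^{R_S+R_i}\ge e^{R_S+R_i}-e^{R_S},$$
and the inequality is preserved. The rates are therefore always feasible. All packets are delivered by $\max\{3,n+1\}T^\star=(n+1)T^\star$. ∎

To reach ratio $2$, we specify how fast energy is spent and leave the rates to the decoder. A *parcel* of energy $e$ is spent with *profile* $k\ge0$ if it contributes power $e\,k(t)$. The next lemma replaces all the constraints (1) by one condition that can be checked parcel by parcel.

**Lemma 4.** *Let $E(T)$ be $T$-sufficient, and divide it into finitely many parcels. Suppose that every parcel's profile satisfies*
$$\int_0^Dk=1,\qquad\int_0^Dk^2\le\frac1T .$$
*Then the transmission ends by time $D$.*

*Proof.* Fix a nonempty $S$. Let $e=E_S(T)$, and let $Q\le P_S$ be the total power of the parcels of $S$. Then $\int_0^DQ=e$, and Minkowski's inequality gives $\int_0^DQ^2\le e^2/T$. The function
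$$g(z)=\frac{\ln(1+z)}z=\int_0^1\frac{dy}{1+yz}$$
is convex and decreasing. Jensen's inequality for the probability density $Q/e$ gives
$$\int_0^D\ln(1+Q)=\int_0^DQ\,g(Q)\ge e\,g\Bigl(\frac1e\int_0^DQ^2\Bigr)\ge T\ln\Bigl(1+\frac eT\Bigr)\ge B_S. \qquad∎$$

The model is unchanged when times, energies and packet sizes are divided by the same number. From now on we scale so that the roll call ends at time $1$. Then $T^\star\in[1,2]$.

The energy a user holds at time $1$ is one parcel, with *date* $s=1$. Each later arrival is a parcel whose date $s$ is its arrival time. In a *poll* at time $p$, every user broadcasts the sizes and dates of its parcels. Everyone then learns either the value of $T^\star$, or that $T^\star>p$.

**Eager Online Algorithm:** Run the roll call without transmitting. Poll at time $4/3$. If $T^\star>4/3$, poll again at time $2$. Spend energy as follows.

1. A parcel with date $s$ has profile $1/s$ from time $s$ until the first poll at or after $s$.
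2. If the first poll shows $T^\star>4/3$, each parcel with $s\le4/3$ is spent at constant power during $[4/3,2]$, so that exactly half of it is left at time $2$.
3. When a poll at time $p$ reveals $T^\star$, what is left of each parcel with $s\le T^\star$ is spent at constant power during $[p,2T^\star]$. No other energy is used after $p$.

**Theorem 4.** *The eager algorithm sends at most three messages per user. Under (1), it is $2$-competitive for all $K$ and all packet sizes.*

*Proof.* Each user calls once and answers at most two polls. Step 1 uses at most a third of a parcel with $s\le4/3$, and less than half of a later parcel. So the steps are well defined and respect energy neutrality.

Write $T=T^\star$. Every parcel with $s\le T$ is fully spent by time $2T$. By Lemma 4 and (2), it remains to show that its profile has $\int k^2\le1/T$.

*Case 1: the parcel's first poll, at time $p$, reveals $T$.* Here $s\le T\le p\le3s/2$, and
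$$\int k^2=\frac{p-s}{s^2}+\frac{(2-p/s)^2}{2T-p}.$$
Therefore
$$\frac1T-\int k^2=\frac{(T-s)\bigl(ps-2(p-s)T\bigr)}{s^2\,T\,(2T-p)}.$$
This is nonnegative because $2(p-s)\le s$ and $T\le p$.

*Case 2: $s\le4/3<T\le2$.* Let $x=(4/3-s)/s\in[0,1/3]$ be the fraction spent in Step 1. Then $1/s=\frac34(1+x)$, so
$$\int_s^2k^2=\frac34x(1+x)+\frac32\Bigl(\frac12-x\Bigr)^2=\frac38-\frac34x(1-3x)\le\frac38 .$$
The remaining half is spread over a time $2T-2$. Hence
$$\frac1T-\int k^2\ge\frac1T-\frac38-\frac1{8(T-1)}=\frac{(3T-4)(2-T)}{8T(T-1)}\ge0. \qquad∎$$

*Discussion:* The eager algorithm does not try to detect $T^\star$ when it occurs. It starts spending each parcel as if that parcel's date were $T^\star$. If the guess is right, no time is lost. If it is wrong, the energy was spent too quickly, but the deadline $2T^\star$ is also later. The two factorizations show that the extra time always compensates.

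## V. Examples

Let three users have one bit each, so $B_i=\ln2$, and let $E(0)=(7/3,\,3/2,\,1)$. At time $1$, the thresholds (4) for three, two and one silent users are $7/3$, $3/2$ and $1$. The whole roll call therefore takes place at time $1$.

In the first example, no more energy arrives. The binding constraint is $T(2^{3/T}-1)\le29/6$, so $T^\star\approx1.384$. Each user spends a third of its energy during $[1,4/3]$, a sixth during $[4/3,2]$, and the remaining half after the second poll. The transmission ends by time $2.77$.

In the second example, the first two users receive $5/3$ and $1/2$ at time $1.05$, after they have called. The new vector $(4,2,1)$ is $1$-sufficient, so $T^\star=1.05$. The third user cannot tell the two examples apart until the poll at time $4/3$. By then it has already spent a third of its energy, and the transmission ends by time $2.1$.

## VI. Two Messages, and Rate-Explicit Algorithms

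We keep the scaling of Section IV.

**Theorem 5.** *Under (1), two messages per user give competitive ratio $\rho=36/17$.*

*Proof.* After the roll call, poll once, at $p=17/12$. Until then, a parcel with date $s$ has profile $1/(2s)$.

If $T^\star>p$, the parcels with date $1$ continue unchanged. Since $E(1)$ is $2$-sufficient, the transmission ends by time $3=\rho p<\rho T^\star$.

Otherwise, spend the rest of each parcel with $s\le T^\star$ evenly over $[p,\rho T^\star]$. Put $x=(p-s)/s\le5/12$ and $y=T^\star/s\in[1,1+x]$. The condition $\int k^2\le1/T^\star$ of Lemma 4 becomes
$$F(y):=\Bigl(\frac1y-\frac x4\Bigr)(\rho y-1-x)-\Bigl(1-\frac x2\Bigr)^2\ge0 .$$
Since $F$ is concave in $y$, it suffices to check the endpoints:
$$F(1)=(\rho-1)\Bigl(1-\frac x4\Bigr)-1\ge\frac{19}{17}\cdot\frac{43}{48}-1>0,\qquad F(1+x)\ge\frac{3x}4-\frac{x^2}2\ge0. \qquad∎$$

**Theorem 6.** *For every $m\ge1$, there is a rate-explicit algorithm with at most $m$ messages per user and competitive ratio $2+1/(2^m-1)$. Each message carries at most one real number.*

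*Proof.* Put $\epsilon=1/(2^m-1)$ and $d_j=2\epsilon(2^j-1)$, so that $d_0=0$ and $d_m=2$. After the roll call, set $e=E(1)$ and $\tau=2$. At each time $1+d_j$, $1\le j<m$, the users announce their total harvested energies. They reset $e$ to this vector, and $\tau$ to the least value for which $e$ is $\tau$-sufficient.

From time $1$ until it finishes, user $i$ uses rate $B_i/\tau$ and power $e_i/\tau$. These rates are feasible because $e$ is $\tau$-sufficient. Every user sends a fraction $1/\tau\ge1/2$ of its packet per unit time. Up to time $t$, sending a fraction $f$ costs user $i$ at most $fE_i(t)$, so energy neutrality holds.

Write $T^\star=1+d$ with $d_j\le d<d_{j+1}$. By time $1+d_{j+1}$, at least a fraction $d_{j+1}/2$ has been sent. Either the transmission is over, or the announcements at that time give $\tau\le T^\star$. Thus
$$T_A\le1+d_{j+1}+\Bigl(1-\frac{d_{j+1}}2\Bigr)(1+d)\le2+d+\frac{d_{j+1}}2=2+d+d_j+\epsilon\le(2+\epsilon)T^\star. \qquad∎$$

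## VII. Conclusions

We measured how often energy harvesting users on a GMAC must communicate to compete with the centralized offline optimum. For equal packets, each of the first $K-2$ messages lowers the optimal deterministic ratio by exactly one. With joint decoding across time, three messages per user attain the centralized ratio $2$, regardless of the number of users or of energy arrivals. One message per user does not suffice in general. It remains open whether two messages per user suffice, and whether a rate-explicit algorithm can attain exactly $2$ with a bounded number of messages per user.
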